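\documentclass[reqno]{amsart}
\usepackage{mathtools,amssymb}

\def\R{{\mathbb R}}
\def\cA{{\mathcal A}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cL{{\mathcal L}}
\def\diag{{\rm diag}}
\def\dist{{\rm dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Cost levels of local minimizers in Deep Learning networks]
{Cost levels of local $\cL^2$ minimizers in Deep Learning networks: finiteness in width and density in depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We fix a finite training set and study the values which the $\cL^2$ cost of a ReLU network takes at its local minimizers. For a given number $L$ of hidden layers, only finitely many values occur, even if the widths are allowed to vary without bound. We prove that the opposite holds if the width is fixed and $L$ grows. Consider $Q\geq4$ classes of $n$ random training inputs in $\R^Q$, arbitrarily tightly clustered, and hidden layers of width $Q$ with invertible weights. With probability exponentially close to one in $n$, the values at local minimizers become dense, as $L\to\infty$ with the training set unchanged, in the whole interval from zero to the cost of the best constant predictor, except possibly for a window of length $O(1/n)$ at the top. The spacing decays like a power of $L$, and the cost is smooth near all of these minimizers. In particular, no gap uniform in the depth separates the global minimum from the other local minima. The minimizers are obtained by propagating the inequality of arithmetic and geometric means through the layers.
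\end{abstract}

\maketitle

\section{Introduction}

The cost function of a Deep Learning (DL) network with ReLU activation usually has local minimizers which are not global. The first thing to know about such a minimizer is its cost, which we call its {\em level}. Chen and Mu\~noz Ewald \cite{CE} studied $Q$ clusters of training inputs in $\R^Q$ and networks of width $Q$. They reached zero cost with $Q$ truncation maps, each collapsing one cluster; see \cite{CE2,E} for less restrictive data. By leaving some clusters intact, they obtained a list of $2^Q-1$ further levels, given by a least squares formula. They left open whether there are other local minima.

We ask what becomes of the list of levels when the training set and the width stay fixed, and the number $L$ of layers tends to infinity. Does it stop growing? If not, is the global minimum at least separated from the other levels by a gap which is uniform in $L$? One might expect so. On $N$ inputs, a neuron has at most $3^N$ sign patterns, the outputs lie in a space of fixed dimension, and about $N$ layers suffice for an exact fit.

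We show that this expectation is correct for the width and wrong for the depth. At fixed depth, all widths together produce only finitely many levels. At fixed width $Q\geq4$, and for a typical clustered training set, the levels become dense in an interval which begins at zero and nearly exhausts the possible range.

The earlier constructions known to us give finitely many levels on a given training set, however large the network. The minimizers of Yun, Sra and Jadbabaie \cite{YSJ}, He, Wang and Tao \cite{HWT}, and Christof and Kowalczyk \cite{CK} have the cost of the best affine or constant predictor. The closest result is that of Liu \cite{Liu}, who partitions the samples and fits each part by an affine map; the number of such levels is at most the number of partitions. Upper bounds on the levels in terms of depth and width are given in \cite{KHK}. For linear networks with a differentiable convex loss, Zhang \cite{Z} proved that every spurious local minimum comes from one of a two-layer network. For a continuous input distribution, Jentzen and Riekert \cite{JR} obtain a hierarchy of distinct levels by increasing the width of a shallow network; by our first result, any such hierarchy terminates on a finite training set. To our knowledge, no finite training set was known to carry infinitely many levels.

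Our minimizers have the following origin. On a line, a ReLU layer can act on three consecutive groups of inputs with slopes $a$, $a+c$, $c$, and this linear relation survives every small change of the weights. We arrange that, after normalization, it makes one slope the arithmetic mean of the others. Slopes multiply from layer to layer. This destroys the linear relation, but it preserves the resulting inequality for the geometric mean. Thus all nearby networks obey one nonlinear inequality, whose constant records the whole sequence of layers. We construct layers which raise this constant and layers which lower it, and combine them to tune it.

\section{Definition of the Model and Main Results}

\subsection{Training inputs}
Let $y_1,\dots,y_Q\in\R^Q$ be linearly independent output vectors with mean $\overline y$, numbered so that
\begin{equation}
 D:=\max_{j,k}|y_j-y_k|=|y_2-y_1|\,.
\end{equation}
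The $j$-th class consists of $n$ training inputs $x_{0,j,1},\dots,x_{0,j,n}\in\R^Q$, and $N:=Qn$. We write $y(x)$ for the output vector belonging to the training input $x$.

\subsection{Definition of the DL network}
A network with $L$ hidden layers of widths $M_1,\dots,M_L$ and parameters $\theta=(W_\ell,b_\ell)_{\ell=1}^{L+1}$ maps $x^{(0)}=x\in\R^Q$ to
\begin{equation}
 f_\theta(x):=W_{L+1}x^{(L)}+b_{L+1}\in\R^Q\,,\qquad
 x^{(\ell)}:=\sigma(W_\ell x^{(\ell-1)}+b_\ell)\in\R^{M_\ell}\,,
\end{equation}
where $\sigma(a)=\max\{0,a\}$ acts componentwise. The components of the argument of $\sigma$ are the {\em pre-activations}. A neuron is {\em active} where its pre-activation is positive, and the signs of all pre-activations at all training inputs form the {\em activation pattern}. We use the square of the cost function of \cite{CE}, which has the same local minimizers,
\begin{equation}
 \cE[\theta]:=\frac1n\sum_{j=1}^Q\sum_{i=1}^n|f_\theta(x_{0,j,i})-y_j|^2\,.
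\end{equation}
Local minimality always refers to arbitrary small changes of all weights and biases. Since $\cE$ is convex in $(W_{L+1},b_{L+1})$, no level exceeds the cost of the best constant predictor,
\begin{equation}
 \cE_{\max}:=\sum_{j=1}^Q|y_j-\overline y|^2\,.
\end{equation}

\begin{definition}
Let $\Sigma_L^{\rm all}$ be the set of values of $\cE$ at local minimizers of networks with $L$ hidden layers of any widths. Let $\Sigma_L\subset\Sigma^{\rm all}_L$ consist of the values at those local minimizers for which all $M_\ell=Q$, all $W_\ell\in GL(Q)$, and no pre-activation vanishes at a training input.
\end{definition}

Thus $\Sigma_L$ refers to the architecture of \cite{CE}, and to minimizers near which $\cE$ is a polynomial.

\begin{proposition}\label{prop-width}
For every training set and every $L$, the set $\Sigma_L^{\rm all}$ is finite.
\end{proposition}

Next, we state the condition on the training inputs under which we treat large depth. Throughout, $m$ is the smallest multiple of $12$ with $m\geq\max\{36,Q\}$.

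\begin{definition}\label{def-ladder}
A {\em ladder} consists of training inputs $p_0,\dots,p_m$ of class $1$, training inputs $p_0',\dots,p_m'$ of class $2$, and a vector $w\in\R^Q$, with two properties. First, $x\mapsto w\cdot x$ takes $N$ distinct values on the training inputs, among which
\begin{equation}\label{eq-order}
 w\cdot p_1<w\cdot p_1'<\dots<w\cdot p_m<w\cdot p_m'<w\cdot p_0<w\cdot p_0'
\end{equation}
are consecutive. Second, the vectors $d_i:=p_i'-p_i$ satisfy
\begin{equation}\label{eq-balance}
 \frac{d_0}{w\cdot d_0}=\frac1m\sum_{i=1}^m\frac{d_i}{w\cdot d_i}\,.
\end{equation}
\end{definition}

For clustered data, $w$ is a direction in which the first two clusters overlap. Condition \eqref{eq-balance} amounts to $Q-1$ equations for the direction of $w$, so it need not impose any equation on the data.

\begin{theorem}\label{thm-dense}
Let $Q\geq4$, assume that the training set contains a ladder, and let
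\begin{equation}
 \cE_*:=\max\Big\{\frac{D^2}{2n}\,,\;\cE_{\max}-\frac{(2m+2)D^2}{n}\Big\}\,.
\end{equation}
There exist $c>0$ depending only on $Q$, and $C,L_0$ depending on the training set, such that for all $L\geq L_0$ we have $0\in\Sigma_L$ and
\begin{equation}\label{eq-main}
 \dist\big(E,\Sigma_L\setminus\{0\}\big)\leq C\,L^{-c}
 \qquad\text{for all } E\in[0,\cE_*]\,.
\end{equation}
In particular, the closure of $\bigcup_L\Sigma_L$ contains $[0,\cE_*]$ and is contained in $[0,\cE_{\max}]$.
\end{theorem}

Ladders are present in typical training sets.

\begin{theorem}\label{thm-random}
Let the training inputs be independent, those of class $j$ having a bounded density $\varrho_j$ of bounded support. Assume that each of $\varrho_1,\varrho_2$ has a positive lower bound on some ball. Then there is $c'>0$ such that, for all sufficiently large $n$, the training set contains a ladder with probability at least $1-e^{-c'n}$.
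\end{theorem}

This covers uniform distributions on $Q$ balls with any centers and arbitrarily small radius, and hence the clustered regime of \cite{CE}. The threshold for $n$ in our proof is very large. However, the proof also exhibits open sets of arbitrarily tightly clustered training sets with a ladder and $n=m+1$, that is, $n=37$ if $Q\leq36$.

For $E=0$, \eqref{eq-main} gives non-global local minimizers of cost $O(L^{-c})$. Hence no positive tolerance, chosen independently of $L$, certifies that a local minimizer is global. By Proposition \ref{prop-width}, such a tolerance can be chosen independently of the widths. Moreover, $\cE$ is a polynomial near each of our minimizers, so the \L ojasiewicz inequality implies that the gradient flow from a whole neighborhood converges to the same level; see \cite{AK}. We make no claim about the size of this neighborhood.

Our minimizers have layers in which a single neuron is active, so they are rank reducing in the sense of \cite{CE}. We do not know whether Theorem \ref{thm-dense} holds for $Q=2,3$, or on the remaining window $(\cE_*,\cE_{\max}]$.

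\section{Proof of Proposition \ref{prop-width}}

We first recall that a polynomial restricted to a real algebraic set has finitely many local minimum values. These values form a semialgebraic subset of $\R$ by the Tarski--Seidenberg theorem \cite{BCR}. This subset is countable, because each value is the minimum over the intersection of the algebraic set with a ball of rational center and radius. Hence it is finite. It remains to reduce all widths to finitely many such problems.

Let $\theta_*=(W_\ell,b_\ell)$ be a local minimizer, and number the training inputs $x_1,\dots,x_N$. The {\em type} of a neuron is the vector $\varsigma\in\{+,0,-\}^N$ of the signs of its pre-activations. Let $\Pi_{\ell,\varsigma}$ be the coordinate projection of $\R^{M_\ell}$ onto the neurons of type $\varsigma$. Set $V_0=V_{L+1}=\R^Q$ and, for $1\leq\ell\leq L$,
\begin{equation}
 V_{\ell,\varsigma}:=\Pi_{\ell,\varsigma}\big(W_\ell V_{\ell-1}+\R b_\ell\big)\,,\qquad
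 V_\ell:=\bigoplus_\varsigma V_{\ell,\varsigma}\,.
\end{equation}
Then $\dim V_\ell\leq3^N(\dim V_{\ell-1}+1)$, which gives a bound independent of the widths.

Consider the following problem, whose variables are affine maps $a_\ell:V_{\ell-1}\to V_\ell$ for $1\leq \ell\leq L+1$. Put $v_{0,i}=x_i$ and
\begin{equation}
 v_{\ell,i}=\sum_{\varsigma:\,\varsigma_i=+}\Pi_{\ell,\varsigma}\,a_\ell(v_{\ell-1,i})\,,\qquad 1\leq\ell\leq L\,.
\end{equation}
Minimize the polynomial $\frac1n\sum_i|a_{L+1}(v_{L,i})-y(x_i)|^2$ subject to the polynomial equations $\Pi_{\ell,\varsigma}\,a_\ell(v_{\ell-1,i})=0$ for all $\ell\leq L$ and all $i,\varsigma$ with $\varsigma_i=0$.

The restriction of $\theta_*$ to the spaces $V_\ell$ is a feasible point. Any nearby feasible point extends to a network near $\theta_*$, if we leave $W_\ell$ unchanged on $V_{\ell-1}^\perp$. By induction on $\ell$, every neuron keeps its type: nonzero signs persist by continuity, and zeros persist by the constraints. The cost of this network is therefore the value of the polynomial. Thus $\cE[\theta_*]$ is a local minimum value of the problem. After a choice of bases, the problem depends only on the training set and on the numbers $\dim V_{\ell,\varsigma}$, for which there are finitely many possibilities. \qed

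\section{Proof of Theorem \ref{thm-dense}}

We fix a ladder with $w\cdot d_0=1$. We call $(p_i,p_i')$ {\em pair $i$}, and all other training inputs {\em spectators}. Pair $0$ and the spectators together form the {\em tail}. We write $u=(1,\dots,1)\in\R^{m+1}$, with coordinates numbered from $0$ to $m$.

\subsection{Narrow networks}
A network, or a part of one, is {\em admissible} if its widths are at most $Q$, its weight matrices have full rank, and no pre-activation vanishes at a training input.

A {\em line layer} is a hidden layer consisting of one neuron, active at all training inputs. We regard its value $t$ as a position on a line. Since a large bias makes the neuron active, we specify $t$ only up to an additive constant. The signed {\em length} of pair $i$ is $\Delta_i=t(p_i')-t(p_i)$.

We use two standard devices: padding with inactive neurons, as in \cite[Proposition 2.12]{JR}, and accumulating a function in neurons which are always active, in the spirit of \cite{HS}.

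\begin{lemma}\label{lm-pad}
Let $\theta_*$ be an admissible local minimizer with $L_1$ hidden layers, the first of which is a line layer. Then $\cE[\theta_*]\in\Sigma_L$ for all $L\geq L_1$.
\end{lemma}

\begin{proof}
After the first layer, insert $L-L_1$ line layers acting as the identity. When perturbed, they act as an affine map near the identity, which can be absorbed in the next layer. So local minimality persists. Now enlarge all widths to $Q$. A matrix of full rank with at most $Q$ rows and columns is the upper left block of a matrix in $GL(Q)$. Complete the weights in this way, and give the new neurons biases so negative that their pre-activations are negative at all training inputs. They stay inactive under small perturbations, so the new parameters do not affect $\cE$.
\end{proof}

\begin{lemma}\label{lm-interp}
Let $t_0<t_1<\dots<t_r$, and suppose that each training input has a position $t\leq t_0$ or $t\in\{t_1,\dots,t_r\}$. Let $q<Q$, let $z_1,\dots,z_r\in\R^q$, and let $a:\R\to\R^q$ be affine and nonconstant. There are $r+1$ admissible layers with input $t$ such that all inputs with $t\leq t_0$ activate the same neurons. The last layer has width $q$, is always active, and up to an additive constant equals $a(t)$ for these inputs and $z_k$ at $t_k$.
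\end{lemma}

\begin{proof}
Choose $\xi_k\in(t_{k-1},t_k)$, and determine $v_1,\dots,v_r\in\R^q$ successively so that $a(t)+\sum_jv_j\sigma(t-\xi_j)$ equals $z_k$ at $t_k$. Layer $k$ holds $a(t)+\sum_{j<k}v_j\sigma(t-\xi_j)$, plus a large constant, in $q$ neurons. For $k\leq r$, one further neuron holds $\sigma(t-\xi_k)$. For $k\geq2$ it is computed as $\sigma(\sigma(t-\xi_{k-1})-(\xi_k-\xi_{k-1}))$. The first weight matrix is a nonzero column, the intermediate ones are unipotent, and for $r\geq1$ the last contains an identity block.
\end{proof}

We identify the affine hull of $y_1,\dots,y_Q$ with $\R^{Q-1}$, and always take its inclusion into $\R^Q$ as the terminal layer. Applying Lemma \ref{lm-interp} with $q=Q-1$ directly to the line layer $t=w\cdot x$ gives zero cost. Hence $0\in\Sigma_L$ for $L\geq N+2$.

\subsection{Moves}\label{ssec-moves}
A line layer is {\em ordered} if the pairs span disjoint nondegenerate intervals, pair $0$ is the rightmost pair, and the spectators have distinct positions to its right.

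A {\em move} is a part of a network leading from one line layer to the next. It divides the training inputs into {\em blocks}, which occupy disjoint intervals and split neither a pair nor the tail. All inputs of a block activate the same neurons. The move is therefore affine on each block, and multiplies $\Delta_i$ by its slope $\alpha_i$ on the block containing pair $i$.

For each move we will specify an arrangement of the images of the blocks, and nonzero {\em reference slopes} $\lambda_i$, constant on blocks, with $\lambda_0=1$. We associate with it the compact polytope
\begin{equation}\label{eq-P}
 P:=\Big\{\gamma\in[0,\infty)^{m+1}\;\Big|\;\gamma\text{ is constant on blocks},\;\gamma_0=1,\;\sum_{i=1}^m\gamma_i=m\Big\}\,.
\end{equation}
Our moves have two properties.
\begin{itemize}
\item[(A)] All weights and biases which produce the activation pattern of the move satisfy
\begin{equation}\label{eq-A}
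 \alpha_0=\frac1m\sum_{i=1}^m\frac{\alpha_i}{\lambda_i}\,.
\end{equation}
\item[(B)] If $\gamma\in P$ is sufficiently close to $u$, in terms of $m$ only, then the slopes $\alpha_i=\lambda_i\gamma_i$ and the specified arrangement are realized by admissible weights and biases.
\end{itemize}

\subsubsection{Moves with three blocks}
For disjoint closed intervals $I<J<K$, let $\cF$ be the five-dimensional space of functions which are affine on each interval, with arbitrary offsets and with slopes of the form
\begin{equation}\label{eq-slopes}
 (\alpha_I,\alpha_J,\alpha_K)=(a,\,a+c,\,c)\,.
\end{equation}
Choose $\xi_1\neq\xi_2$ between $I$ and $J$, and $\xi_3\neq\xi_4$ between $J$ and $K$. The constant $1$ and the four neurons
\begin{equation}\label{eq-four}
 \sigma(t-\xi_1)\,,\quad\sigma(t-\xi_2)\,,\quad\sigma(\xi_3-t)\,,\quad\sigma(\xi_4-t)
\end{equation}
form a basis of $\cF$. Hence a pre-activation in the next layer can be any element of $\cF$. Conversely, it is given by an element of $\cF$ for all weights which produce the activation pattern of \eqref{eq-four}.

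Let $I$ contain the first $k\geq1$ pairs from the left, $J$ the next $l\geq1$ pairs, and $K$ the remaining $m-k-l$ pairs and the tail. We follow \eqref{eq-four} by a line layer, and take the reference slopes
\begin{equation}
 (\lambda_I,\lambda_J,\lambda_K)=\Big(-\frac k{k+l},\;\frac l{k+l},\;1\Big)\,.
\end{equation}
Then $\sum_{i\geq1}\alpha_i/\lambda_i=(k+l)(\alpha_J-\alpha_I)+(m-k-l)\alpha_K$, so \eqref{eq-A} is equivalent to \eqref{eq-slopes}. This proves (A). Since the three offsets are free, it also proves (B) for any placement of the three images. We use the following cases.
\begin{itemize}
\item The move $R_k$, for $1\leq k<m$, has $l=m-k$ and keeps the blocks in the order $I,J,K$. It reverses the first $k$ pairs.
\item The move $R'$ has $k=1$, $l=m-1$, and puts the blocks in the order $J,I,K$.
\item The move $S_k$, for $1\leq k<m$, has $l=1$. It is applied when the first $k$ pairs have a common midpoint, and gives the next pair the same midpoint. For $k<m-1$, these $k+1$ pairs are placed to the left of the image of $K$. For $k=m-1$, their midpoint is placed at that of pair $0$.
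\end{itemize}
The moves $R_k$ and $R'$ take ordered layers to ordered layers. Starting from an ordered layer, $S_1,\dots,S_{m-1}$ make all $m+1$ pairs concentric.

\subsubsection{An expanding move}
The reference slopes above never lengthen a pair relative to pair $0$. For this purpose we construct a move $T$ with two layers of width $4$. It divides an ordered layer into six blocks
\[
 I_1<I_2<J_1<J_2<K_1<K_2\,.
\]
Here $I_1$ consists of the first $m-4$ pairs, each of the next four blocks is one pair, and $K_2$ is the tail. The first layer is \eqref{eq-four}, for intervals $I\supset I_1\cup I_2$, $J\supset J_1\cup J_2$ and $K\supset K_1\cup K_2$. In the second layer, two neurons are active exactly on $U_1$, one on $U_2$, and one on $U_3$, where
\begin{equation}
 U_1=I_1\cup J_1\cup K_1\,,\quad U_2=I_2\cup J_1\cup K_1\,,\quad U_3=I_1\cup I_2\cup J_2\cup K_2\,.
\end{equation}
For any weights with this pattern, the next line layer equals $\sum_{k=1}^3{\bf 1}_{U_k}g_k$ up to a constant, with $g_k\in\cF$. If $g_k$ has slopes $(a_k,a_k+c_k,c_k)$, then
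\begin{equation}\label{eq-six}
\begin{aligned}
 \alpha_{I_1}&=a_1+a_3\,,&\alpha_{J_1}&=a_1+c_1+a_2+c_2\,,&\alpha_{K_1}&=c_1+c_2\,,\\
 \alpha_{I_2}&=a_2+a_3\,,&\alpha_{J_2}&=a_3+c_3\,,&\alpha_{K_2}&=c_3\,.
\end{aligned}
\end{equation}
Therefore
\begin{equation}\label{eq-six-rel}
 2\alpha_{K_2}=-\alpha_{I_1}-\alpha_{I_2}+\alpha_{J_1}+2\alpha_{J_2}-\alpha_{K_1}\,.
\end{equation}
This is \eqref{eq-A} for the reference slopes
\begin{equation}\label{eq-T}
 (\lambda_{I_1},\lambda_{I_2},\lambda_{J_1},\lambda_{J_2},\lambda_{K_1},\lambda_{K_2})
 =\Big(-\frac{2(m-4)}m,\,-\frac2m,\,\frac2m,\,\frac1m,\,-\frac2m,\,1\Big)\,,
\end{equation}
so (A) holds. We specify the order $I_1,J_1,K_1,J_2,I_2,K_2$ for the images, so that the new layer is ordered.

We prove (B) when the tail lies sufficiently far to the right of the other blocks. This suffices, because we use $T$ only directly after $R_1$, which can move the tail to the right without changing anything else.

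Let slopes close to \eqref{eq-T} be given which satisfy \eqref{eq-six-rel} and $\alpha_{K_2}=1$. Then \eqref{eq-six} is solved by
\begin{equation}
\begin{aligned}
 a_3&=\alpha_{J_2}-1\,,& a_2&=\alpha_{I_2}-a_3\,,& a_1&=\alpha_{I_1}-a_3\,,\\
 c_3&=1\,,& c_2&=-2\,,& c_1&=\alpha_{K_1}+2\,.
\end{aligned}
\end{equation}
Here $a_2$ is close to $1-\frac3m$. Thus $g_2$ increases on $I$ and decreases on $J$ and $K$, while $g_3$ increases on $J$ and $K$. Mark a point between $I_1$ and $I_2$, a point between $J_1$ and $J_2$, and the point at distance $1$ to the right of $K_1$. We choose the offsets as follows.
\begin{itemize}
\item Let $g_2$ vanish at all three marked points, and $g_3$ at the last two. Take the offset of $g_3$ on $I$ so large that $g_3>0$ there, and that the values of $g_2+g_3$ on $I_2$ exceed those of $g_3$ on $J_2$. For $k=2,3$, the function $g_k$ is then positive on $U_k$ and negative on the other blocks.
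\item These choices do not depend on the position of $K_2$. If $K_2$ is far enough to the right, its image under $g_3$ lies to the right of the images of $J_2$ and $I_2$.
\item Use the three offsets of $g_1$ to put the images of $I_1,J_1,K_1$, in this order, to the left of the image of $J_2$.
\end{itemize}
Finally, take $g_0\in\cF$ positive on $U_1$ and negative on the other blocks. One example has slopes $(-1,-2,-1)$ and vanishes at the marked points. For large $\Lambda$,
\begin{equation}
 \sigma(\Lambda g_0+g_1)-\sigma(\Lambda g_0)+\sigma(g_2)+\sigma(g_3)
\end{equation}
has the required pattern, slopes and arrangement.

It remains to check the rank. We have $a_2c_3-a_3c_2=\alpha_{I_2}+\alpha_{J_2}-1\neq0$. So $1,g_2,g_3$ are independent, and the elements of their span with given slopes form a line. The offsets of $g_1$ may vary in an open subset of $\R^3$, and $g_0$ in an open subset of $\cF$. We can therefore make $1,g_0,g_1,g_2,g_3$ a basis of $\cF$. Then the $4\times4$ weight matrix is invertible, and (B) is proved.

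\subsection{Composition of moves}
In an ordered layer, list the lengths of the pairs other than pair $0$ from left to right. At its reference slopes, each of $R_k,R',T$ acts on this vector in $\R^m$ by a matrix with one nonzero entry in each row and column. We denote it by the same letter. A {\em word} is a finite product of the generators
\[
 R_1,\dots,R_{m-1},\quad R',\quad TR_1\,.
\]
For $h\in\R^m$, we write $e^h:=\diag(e^{h_1},\dots,e^{h_m})$. In this subsection, constants depend only on $m$.

\begin{lemma}\label{lm-words}
Let $0<\epsilon<\frac12$, and let $A$ be an invertible diagonal matrix with $|\log|A_{ii}||\leq1/\epsilon$ for all $i$. There is a word of length at most $\epsilon^{-C}$ which equals $Ae^{h}$ with $\max_i|h_i|\leq\epsilon$.
\end{lemma}

\begin{proof}
{\em Step 1: Approximation in one dimension.}
Fix multiplicatively independent rationals $0<r_1<1<r_2$. We claim that each $t\in\R$ is within $\epsilon$ of $k_1\log r_1+k_2\log r_2$ for some integers $0\leq k_1,k_2\leq(1+|t|)\epsilon^{-C}$.

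Baker's theorem \cite[Theorem 3.1]{B} gives $|j_1\log r_1+j_2\log r_2|\geq B^{-C}$ whenever $B\geq2$ and $j_1,j_2$ are integers, not both zero, of modulus at most $B$. By Dirichlet's approximation theorem, there are nonnegative $j_1,j_2=O(1/\epsilon)$, not both zero, for which $\beta=j_1\log r_1+j_2\log r_2$ satisfies $|\beta|\leq\epsilon$. Hence also $|\beta|\geq\epsilon^{C}$, with a larger $C$. If $\beta>0$, start from a nonnegative multiple of $\log r_1$ lying below $t$ at distance $O(1+|t|)$, and add $\beta$ repeatedly. If $\beta<0$, start from a multiple of $\log r_2$ above $t$. This proves the claim.

{\em Step 2: Permutations and signs.}
Replacing each nonzero entry by its sign is a homomorphism from words to signed permutation matrices. Under it, $R_1$ changes one sign, and up to signs $R_2$ is the transposition $(1\,2)$ and $R'$ is the cyclic shift. These generate the finite group of all signed permutations, so the homomorphism is onto.

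Let $H$ be the set of $h\in\R^m$ for which $e^h$ is a word. Every word has a positive power of this form. Call a vector {\em available} if it is a finite sum of vectors $\pi h$, with $h\in H$ and $\pi$ a permutation of the coordinates. For each $\pi$, fix a word $A_\pi$ with nonnegative entries and underlying permutation $\pi$. For any $h_\pi\in H$,
\begin{equation}
 \prod_\pi A_\pi\,e^{h_\pi}A_{\pi^{-1}}=e^{\sum_\pi\pi h_\pi}\prod_\pi A_\pi A_{\pi^{-1}}\,,
\end{equation}
and the last product is a fixed positive diagonal matrix. The signs of $A$ can be supplied by one of $2^m$ fixed diagonal words. It therefore suffices to approximate any vector of size $O(1/\epsilon)$, within $\epsilon$, by a sum of at most $\epsilon^{-C}$ vectors from a fixed finite set of available vectors.

{\em Step 3: The direction $u_m=(1,\dots,1)\in\R^m$.}
For $h\in H$, the vector
\begin{equation}\label{eq-sym}
 \sum_\pi\pi h=(m-1)!\,(\log\det e^h)\,u_m
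\end{equation}
is available. We have $|\det R_{m/2}|=2^{-m}$, while
\begin{equation}\label{eq-det}
 |\det TR_1|=\frac{2^{m-1}(m-1)^{m-1}(m-4)^{m-4}}{m^{2m}}\geq\frac{2^{m-1}}{(em)^5}>1\,.
\end{equation}
Here we used $(1-\frac km)^{m-k}\geq e^{-k}$ and $m\geq36$; note that $(36e)^5<10^{10}<2^{35}$. The prime $3$ divides the denominator of the first fraction in \eqref{eq-det}, but not its numerator. So the two determinants are multiplicatively independent in modulus. Applying \eqref{eq-sym} to powers of these two words gives available vectors $(\log r_1)u_m$ and $(\log r_2)u_m$, with $r_1,r_2$ as in Step 1.

{\em Step 4: The other directions.}
By \eqref{eq-sym}, the negative of an available vector is congruent modulo $\R u_m$ to an available vector. Let ${\bf e}_i$ be the standard basis of $\R^m$. We have $R_k^2=e^h$, where the first $k$ entries of $h$ equal $2\log\frac km$ and the others equal $2\log\frac{m-k}m$. Subtracting from $h$ its image under the transposition $(1\,m)$ gives
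\[
 2\log\frac k{m-k}\;({\bf e}_1-{\bf e}_m)\,.
\]
Take $k=m/3$ and $k=m/4$, and permute the coordinates. For each $i<m$, it follows that $(\log\frac14)({\bf e}_i-{\bf e}_m)$ and $(\log9)({\bf e}_i-{\bf e}_m)$ are congruent modulo $\R u_m$ to available vectors.

By Step 1, we can now approximate the given vector modulo $\R u_m$, within $\epsilon/2$, using $\epsilon^{-O(1)}$ summands. The remaining error along $u_m$ has size $\epsilon^{-O(1)}$. By Steps 1 and 3, another $\epsilon^{-O(1)}$ summands reduce it to $\epsilon/2$.
\end{proof}

\subsection{A reduced minimization problem}
Our network will begin with a line layer $t=w'\cdot x$, for some $w'$ near $w$. We count this as step $0$, and set
\begin{equation}
 \lambda_i^{0}:=w\cdot d_i\,,\qquad
 P_0:=\Big\{\gamma=\Big(\frac{w'\cdot d_i}{w\cdot d_i}\Big)_{i=0}^m\;\Big|\;w'\in\R^Q,\;\gamma_0=1,\;\gamma_i\geq0\Big\}\,.
\end{equation}
By \eqref{eq-balance}, every $\gamma\in P_0$ satisfies $\sum_{i\geq1}\gamma_i=m$, as in \eqref{eq-P}.

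A {\em program} consists of step $0$, the moves of a word, and finally $S_1,\dots,S_{m-1}$. It determines the order of the pairs at every stage. Let $\lambda^\nu$ and $P_\nu$ be the reference slopes and the polytope of its $\nu$-th step, and put $\overline\Delta_i:=\prod_\nu\lambda_i^\nu$, so that $\overline\Delta_0=1$. We define
\begin{equation}\label{eq-cA}
 \cA:=\Big\{s\in\R^{m+1}\;\Big|\;s_i=\mu\,\overline\Delta_i\prod_\nu\gamma_i^\nu\,,\;\;\mu\geq0\,,\;\gamma^\nu\in P_\nu\Big\}\,.
\end{equation}
This is the cone over a compact subset of $\{s_0=1\}$, and is therefore closed. Let $s^\circ$ be a point of $\cA$ nearest to $u$, and let $\rho^\circ:=|s^\circ-u|$.

\begin{lemma}\label{lm-reduced}
Let $\eta>0$. For all sufficiently small $\epsilon>0$ and all $\rho\in[2\epsilon,1-2\epsilon]$, there is a program with at most $\epsilon^{-C}$ steps, where $C=C(m)$, such that $|\rho^\circ-\rho|\leq2\epsilon^2$. Moreover, the factors of $s^\circ$ in \eqref{eq-cA} satisfy $\mu>0$ and $|\gamma^\nu-u|<\eta$ for all $\nu$.
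\end{lemma}

\begin{proof}
For $s\in(0,\infty)^{m+1}$ and $0\leq r<1$, let
\begin{equation}
 \psi(s):=\log s_0-\frac1m\sum_{i=1}^m\log s_i\,,\qquad\Psi(r):=\max_{|s-u|\leq r}\psi(s)\,.
\end{equation}
For $r\leq r'<1$, we have
\begin{equation}\label{eq-Psi}
 \frac{r'-r}2\leq\Psi(r')-\Psi(r)\leq\frac{2(r'-r)}{1-r'}\,.
\end{equation}
The lower bound follows by increasing $s_0$ by $r'-r$. The upper bound follows from $|\nabla\psi|\leq2/(1-r')$ on the ball of radius $r'$ about $u$.

Let $s^*$ attain $\Psi(\rho)$; its entries lie in $[2\epsilon,2]$. If the word is a diagonal matrix, then $\overline\Delta_i$ is its $i$-th entry times a fixed nonzero number, contributed by step $0$ and the moves $S_k$. By Lemma \ref{lm-words}, with accuracy $\epsilon^2/(4m)$, there is a program with at most $\epsilon^{-C}$ steps for which all $\overline\Delta_i$ are positive and
\begin{equation}
 |s_0^*\,\overline\Delta-s^*|\leq\epsilon^2\,,\qquad\psi(\overline\Delta)\geq\Psi(\rho)-\epsilon^2\,.
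\end{equation}
Since $u\in P_\nu$ for all $\nu$, we have $s_0^*\,\overline\Delta\in\cA$. Hence $\rho^\circ\leq\rho+\epsilon^2\leq1-\epsilon$. In particular, $s^\circ$ and all its factors have positive entries.

The function $\psi$ is invariant under scaling, and additive under componentwise multiplication. Together with \eqref{eq-Psi}, this gives
\begin{equation}\label{eq-chain}
 \Psi(\rho)-\epsilon^2+\sum_\nu\psi(\gamma^\nu)\leq\psi(s^\circ)\leq\Psi(\rho^\circ)\leq\Psi(\rho)+2\epsilon\,.
\end{equation}
On the simplex $\{\gamma\geq0,\;\gamma_0=1,\;\sum_{i\geq1}\gamma_i=m\}$, the inequality of arithmetic and geometric means says that $\psi\geq0$, with equality only at $u$. Thus \eqref{eq-chain} yields $\Psi(\rho^\circ)\geq\Psi(\rho)-\epsilon^2$, and so $\rho^\circ\geq\rho-2\epsilon^2$ by \eqref{eq-Psi}. It also yields $\psi(\gamma^\nu)\leq3\epsilon$ for every $\nu$. By compactness of the simplex, this forces $|\gamma^\nu-u|<\eta$ for small $\epsilon$, regardless of the number of steps.
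\end{proof}

\subsection{Construction of the local minimizers}
For a set $Z$ of training inputs, let
\begin{equation}
 V(Z):=\frac1n\min_{z\in\R^Q}\sum_{x\in Z}|z-y(x)|^2\,.
\end{equation}
If $Z\neq\emptyset$, the minimum is attained at the mean $\overline y_Z$ of the outputs of $Z$.

We fix $\eta\in(0,1)$ so small that (B) applies whenever $|\gamma-u|<\eta$. We also require that every $\gamma\in P_0$ with $|\gamma-u|<\eta$ come from a vector $w'$ which orders the training inputs in the same way as $w$. This is possible because the linear map $w'\mapsto\gamma$ is open onto its range.

\begin{lemma}\label{lm-min}
Take the program of Lemma \ref{lm-reduced}, and any set $Z$ of spectators. There is an admissible local minimizer $\theta_*$, beginning with a line layer and with at most $\epsilon^{-C}+2N$ hidden layers, where $C=C(m)$, such that
\begin{equation}\label{eq-level}
 \cE[\theta_*]=V(Z)+\frac{D^2}{2n}(\rho^\circ)^2\,.
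\end{equation}
\end{lemma}

\begin{proof}
Let $\mu$ and $\gamma^\nu$ be the factors of $s^\circ$, and put $\Delta^\circ:=s^\circ/\mu$. The network has four parts.

(i) We begin with the line layer $w'\cdot x$ realizing $\gamma^0$. We then apply \eqref{eq-four}, with the ladder in $J$, and the spectators on its two sides in $I$ and $K$. In the next line layer we use the slopes $(\frac12,1,\frac12)$. We choose the offsets so that the spectators have distinct positions, farther than $\max_i\Delta^\circ_i$ to the right of pair $0$. This layer is ordered.

(ii) Using (B), we carry out the moves of the program with the slopes $\lambda_i^\nu\gamma_i^\nu$. The tail is only translated. With the final common midpoint as the origin, pair $i$ ends at the positions $\mp\Delta_i^\circ/2$, and the spectators lie to the right of all pairs.

(iii) We collapse $Z$ by a truncation, as is done with clusters in \cite{CE}. Let $t_+$ be larger than all positions. By Lemma \ref{lm-interp} with $q=1$ and $a(t)=t$, we move $Z$ to $t_++1$ and leave all other inputs in place. The next layer is the single neuron $\sigma(t_+-t)$, which is inactive exactly on $Z$. Its value is an affine function of $\min\{t,t_+\}$, which we use as the new position.

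(iv) We apply Lemma \ref{lm-interp} with $q=Q-1$ and
\[
 a(t)=\tfrac12(y_1+y_2)+\mu\,t\,(y_2-y_1)\,,
\]
sending $Z$ to $\overline y_Z$, and every other spectator $x$ to $y(x)$.

The resulting network $\theta_*$ is admissible, since $Q\geq4$, and it has the stated depth. It satisfies
\[
 f_{\theta_*}(p_i')-y_2=-\big(f_{\theta_*}(p_i)-y_1\big)=\tfrac12(s_i^\circ-1)(y_2-y_1)\,,
\]
which gives \eqref{eq-level}.

Now let $\theta$ be any parameter close to $\theta_*$. It has the same activation pattern. Define
\begin{equation}
 s_i(\theta):=D^{-2}\,\big(f_\theta(p_i')-f_\theta(p_i)\big)\cdot(y_2-y_1)\,,\qquad i=0,\dots,m\,.
\end{equation}
We claim that $s(\theta)\in\cA$. In the first layer, the vector $(\Delta_i/\lambda_i^0)_i$ is positive by continuity, so it is a positive multiple of an element of $P_0$. In the $\nu$-th step, the vector $(\alpha_i/\lambda_i^\nu)_i$ is positive by continuity, so by (A) it is a positive multiple of an element of $P_\nu$. In all other hidden layers, the inputs of the ladder activate the same neurons. These layers and the terminal layer thus contribute one scalar factor to $s_i(\theta)$, common to all $i$. The product of all scalar factors is $s_0(\theta)$, which is near $\mu>0$. This proves the claim.

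By $|v|^2+|v'|^2\geq\frac12|v'-v|^2$ and the Cauchy--Schwarz inequality,
\[
 |f_\theta(p_i)-y_1|^2+|f_\theta(p_i')-y_2|^2\geq\frac{D^2}2\,(s_i(\theta)-1)^2\,.
\]
Moreover, $f_\theta$ is constant on $Z$, because the last neuron in (iii) is still inactive there. Since $s^\circ$ is nearest to $u$ in $\cA$, we conclude that
\[
 \cE[\theta]\geq V(Z)+\frac{D^2}{2n}|s(\theta)-u|^2\geq V(Z)+\frac{D^2}{2n}(\rho^\circ)^2=\cE[\theta_*]\,.\qedhere
\]
\end{proof}

\subsection{Conclusion of the proof}
We show that the intervals $V(Z)+[0,\frac{D^2}{2n}]$ cover $[0,\cE_*]$ as $Z$ ranges over the sets of spectators. If $|Z|=k\geq2$, then
\[
 V(Z)=\frac1{nk}\sum_{\{x,x'\}\subset Z}|y(x)-y(x')|^2\leq\frac{(k-1)D^2}{2n}\,.
\]
Removing an input $x$ whose output is nearest to $\overline y_Z$ lowers $V$ by
\begin{equation}
 \frac{k}{(k-1)n}\,|y(x)-\overline y_Z|^2\leq\frac{V(Z)}{k-1}\leq\frac{D^2}{2n}\,.
\end{equation}
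Starting from the set $Z_{\rm all}$ of all spectators, we thus descend to $V=0$ in steps of size at most $D^2/(2n)$. The constant predictor $\overline y_{Z_{\rm all}}$ is within $D$ of every output, and so $\cE_{\max}\leq V(Z_{\rm all})+(2m+2)D^2/n$. The covering property follows.

Given $E\in[0,\cE_*]$, write $E=V(Z)+\frac{D^2}{2n}\rho_1^2$ with $\rho_1\in[0,1]$. Choose $\rho\in[2\epsilon,1-2\epsilon]$ within $2\epsilon$ of $\rho_1$. For small $\epsilon$, independently of $E$, Lemma \ref{lm-reduced} gives $0<\rho^\circ<1$ and $|\rho^\circ-\rho_1|\leq3\epsilon$. Hence the level \eqref{eq-level} is positive and lies within $3\epsilon D^2/n$ of $E$. By Lemmas \ref{lm-min} and \ref{lm-pad}, it belongs to $\Sigma_L$ for all $L\geq\epsilon^{-C}+2N$. Taking $\epsilon=(L/2)^{-1/C}$ for large $L$ proves \eqref{eq-main}. \qed

\section{Proof of Theorem \ref{thm-random}}

Let $\varrho_j$ have a positive lower bound on $B_{2r}(v_j)$, for $j=1,2$. Definition \ref{def-ladder} is invariant under invertible affine maps of the input space. After a rigid motion, we may write $x=(\xi,z)\in\R\times\R^{Q-1}$, with $v_j=(0,z_j)$. Let $h:=2m+5$, and consider the disjoint slabs
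\[
 \Big\{\frac{kh}n\leq\xi<\frac{(k+1)h}n\Big\}\,,\qquad 0\leq k<\lfloor rn/h\rfloor\,.
\]
For the $k$-th slab we use the coordinates $(\tau,z)$ with $\tau=n\xi-kh$, in which it becomes $\{0\leq\tau<h\}$.

We first describe a model ladder. Since $m\geq Q$, there are $\zeta_1,\dots,\zeta_m\in B_r(z_2-z_1)$ which affinely span $\R^{Q-1}$. Let $\zeta_0$ be their mean. In the coordinates $(\tau,z)$, set
\begin{equation}\label{eq-model}
 p_i=(2i,z_1)\;\;(1\leq i\leq m)\,,\qquad p_0=(2m+2,z_1)\,,\qquad p_i'=p_i+(1,\zeta_i)\,.
\end{equation}
Condition \eqref{eq-balance} says that $w$ is a critical point of
\[
 G(w):=\sum_{i=1}^m\log(w\cdot d_i)-m\log(w\cdot d_0)\,.
\]
As $G$ is homogeneous of degree zero, it is enough to find a critical point of $\omega\mapsto G(1,\omega)$. For \eqref{eq-model}, the point $\omega=0$ is critical, with negative definite Hessian
\[
 -\sum_{i=1}^m(\zeta_i-\zeta_0)(\zeta_i-\zeta_0)^T\,.
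\]
By the implicit function theorem, there is $0<\epsilon_0<\min\{\frac18,\frac r2\}$, independent of $n$ and $k$, with the following property. If each point in \eqref{eq-model} is displaced by less than $\epsilon_0$, then there is a critical point $\omega$, depending continuously on the displaced points, such that $|\omega\cdot z|<\frac18$ on the supports of all $\varrho_j$. For $w=(1,\omega)$, the displaced points satisfy \eqref{eq-order}, and their values $w\cdot x$ lie in $(1,h-1)$. No training input outside the slab has its value in this interval.

Call a slab {\em good} if it contains exactly $2m+2$ training inputs, one of the appropriate class in the $\epsilon_0$-ball about each point of \eqref{eq-model}. For each choice of a slab and of the indices of these inputs, $w$ depends on these inputs only. The other inputs are independent of them and have densities. Hence, almost surely, all $N$ values $w\cdot x$ are distinct, and every good slab yields a ladder.

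In the original coordinates, each of the $\epsilon_0$-balls lies in the corresponding $B_{2r}(v_j)$ and has volume proportional to $1/n$. An input of the appropriate class thus falls into it with probability at least $c_1/n$. Any input falls into a given slab with probability at most $c_2/n$. For large $n$, each slab is therefore good with probability at least
\begin{equation}
 (n-m)^{2m+2}\Big(\frac{c_1}n\Big)^{2m+2}\Big(1-\frac{c_2}n\Big)^{Qn}\geq c_3>0\,.
\end{equation}
So the number $X$ of good slabs has expectation at least $c_4n$. Changing one input changes $X$ by at most $2$. For such a function of $N$ independent variables, the bounded differences inequality \cite{McD} gives ${\mathbb P}(X\leq{\mathbb E}X-a)\leq\exp(-a^2/(2N))$ for $a\geq0$. Consequently,
\[
 {\mathbb P}(X=0)\leq\exp\Big(-\frac{c_4^2\,n}{2Q}\Big)\,,
\]
which proves the theorem. \qed

\begin{thebibliography}{99}

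\bibitem{AK} P.-A. Absil, K. Kurdyka, {\em On the stable equilibrium points of gradient systems}, Systems Control Lett. {\bf 55} (2006), 573--577.

\bibitem{B} A. Baker, {\em Transcendental Number Theory}, Cambridge University Press, 1975.

\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, {\em Real Algebraic Geometry}, Springer, 1998.

\bibitem{CE} T. Chen, P. Mu\~noz Ewald, {\em Geometric structure of Deep Learning networks and construction of global $\cL^2$ minimizers}, arXiv:2309.10639.

\bibitem{CE2} T. Chen, P. Mu\~noz Ewald, {\em Interpretable global minima of deep ReLU neural networks on sequentially separable data}, arXiv:2405.07098.

\bibitem{CK} C. Christof, J. Kowalczyk, {\em On the omnipresence of spurious local minima in certain neural network training problems}, arXiv:2202.12262.

\bibitem{HS} B. Hanin, M. Sellke, {\em Approximating continuous functions by ReLU nets of minimal width}, arXiv:1710.11278.

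\bibitem{HWT} F. He, B. Wang, D. Tao, {\em Piecewise linear activations substantially shape the loss surfaces of neural networks}, arXiv:2003.12236.

\bibitem{JR} A. Jentzen, A. Riekert, {\em Non-convergence to global minimizers for Adam and stochastic gradient descent optimization and constructions of local minimizers in the training of artificial neural networks}, arXiv:2402.05155.

\bibitem{KHK} K. Kawaguchi, J. Huang, L. P. Kaelbling, {\em Effect of depth and width on local minima in deep learning}, arXiv:1811.08150.

\bibitem{Liu} B. Liu, {\em Spurious local minima are common for deep neural networks with piecewise linear activations}, arXiv:2102.13233.

\bibitem{McD} C. McDiarmid, {\em On the method of bounded differences}, in: Surveys in Combinatorics, Cambridge University Press, 1989, 148--188.

\bibitem{E} P. Mu\~noz Ewald, {\em Explicit neural network classifiers for non-separable data}, arXiv:2504.18710.

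\bibitem{YSJ} C. Yun, S. Sra, A. Jadbabaie, {\em Small nonlinearities in activation functions create bad local minima in neural networks}, arXiv:1802.03487.

\bibitem{Z} L. Zhang, {\em Depth creates no more spurious local minima}, arXiv:1901.09827.

\end{thebibliography}

\end{document}
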